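\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\db}{\bar\partial}
\newcommand{\ddb}{i\partial\bar\partial}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}

\title{PhaseLift without Masks Is Quasi-Polynomially Stable\\ for Gaussian Objects in Three Dimensions}
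\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the noise sensitivity of PhaseLift for the classical phase problem in three dimensions, where one oversampled diffraction pattern is recorded and no mask is used. Suppose the object fills a known cube of side $2n+1$ with i.i.d.\ Gaussian voxels, real or complex, whose mean is real and at most polynomial in $n$. We show that with high probability the semidefinite program recovers the object, up to global phase and twin image, and amplifies arbitrary noise by at most $\exp(O(\log^2 n))$. The result follows from a deterministic theorem. If the object is quantitatively nondegenerate and the zero curves of its Fourier transform have positive density in every ball of radius $R/n$, where $\log n\le R\le n$, then the amplification is at most $\exp(O(R\log n))$. For $R$ above a large multiple of $\log n$, there are objects satisfying the same hypotheses for which the amplification of the lifted problem is at least $\exp(cR)$. The main tool is a sampling inequality on the zero curves, which we prove with an auxiliary complex Monge--Amp\`ere equation.
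\end{abstract}

\section{Introduction}

\subsection{Phase retrieval from a single pattern}

Single-particle imaging and coherent diffraction imaging of nanocrystals both lead to the task of finding a three-dimensional object from the modulus of its Fourier transform. We use the standard discrete model. The object is an array $x=\{x[t]\}$ indexed by $t\in\{-n,\dots,n\}^3$. It has $N=(2n+1)^3$ voxels, and its transform is
\[
\hat x(\theta)=\sum_t x[t]\,e^{-i\langle t,\theta\rangle},\qquad \theta\in\T=(\R/2\pi\Z)^3 .
\]
We observe
\begin{equation}\label{eq:data}
b(\theta)=|\hat x(\theta)|^2+w(\theta)
\end{equation}
at the $(4n+1)^3$ points of $\T$ whose coordinates are multiples of $2\pi/(4n+1)$, where $w$ is an arbitrary real error. This is twofold oversampling in each direction. The data cannot separate $x$ from its multiples by a unit scalar, or from its \emph{twin} $\check x[t]=\overline{x[-t]}$. Errors are therefore measured by
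\[
d(x',x)=\min_{|c|=1}\ \min\{\|x'-cx\|,\ \|x'-c\check x\|\}.
\]

\subsection{Main approaches and their guarantees}

In two or more dimensions, noiseless data determine almost every object \cite{BS79,Hay82}, and in three dimensions they are redundant \cite{Mil96}. Algebraic reconstruction methods exploit this uniqueness \cite{LFB87,KEO16}, but do not come with bounds on the effect of noise. The problem can be very badly conditioned, notably for smooth objects and loose supports \cite{BEGM}. A fast method with guarantees exists for the special class of Schwarz objects \cite{Bra24}.

Cand\`es, Eldar, Strohmer and Voroninski \cite{CESV} introduced PhaseLift, which replaces $xx^*$ by a positive semidefinite matrix and solves a convex program. In their experiments the method worked well with several masked patterns. It failed with one oversampled pattern in one and two dimensions, where it returned matrices that fit the data and were far from the truth. They concluded that oversampling alone is not a workable strategy. They also asked which physically realizable measurements make the relaxation succeed, and whether its robustness to noise can be proved.

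The theory that followed relies mostly on randomness in the measurements. It covers Gaussian vectors \cite{CSV13} and random masks \cite{CLS15,GKK17}, for which $O(\log N)$ patterns are now known to suffice \cite{HL26}; see \cite{CJWX26} for stable recovery in that model. Convex guarantees for unmasked data use additional structure, such as sparsity \cite{JOH17} or an added impulse \cite{HES16}. We know of no quantitative stability theorem for PhaseLift applied to one unmasked pattern of a dense, unstructured object.

\subsection{Vortex lines in place of masks}

This paper proves such a theorem in three dimensions. For the Gaussian objects of Theorem~\ref{thm:random}, which include positive objects, the noise amplification is $n^{O(\log n)}$ with high probability. Thus $O(\log^2 n)$ accurate bits per measurement are enough for the convex program. The argument has two components.

\begin{itemize}
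\item \emph{Zeros give linear constraints.} In three dimensions the transform typically vanishes along curves, known in optics as dislocation or vortex lines \cite{NB74}. A positive semidefinite matrix that fits the data writes $|\hat x|^2$, approximately, as a sum of squares. Each term of that sum must be small on the vortex lines.

\item \emph{Dense vortex lines form a sampling set.} We show that a trigonometric polynomial of degree $n$ that is small on these lines is close to a combination of $\hat x$ and its conjugate, provided $x$ is nondegenerate and the lines are well spread. The lines are the real points of a complex curve, which has area of order $n^3$ and may have thin necks. The difficulty is to carry smallness from the real points to the whole curve without an exponential loss.
\end{itemize}

The spread of the lines cannot be ignored. Theorem~\ref{thm:lower} exhibits nondegenerate objects for which the noiseless relaxation is exact, while one vortex-free ball of radius comparable to $R/n$ makes the lifted problem amplify errors by $e^{cR}$. We do not obtain a polynomial upper bound, and we make no claim about two-dimensional images.

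\subsection{Precedents}

Isolated real zeros have been used in two-dimensional reconstruction algorithms; see for instance \cite{CFLP96}. The closest precedent for the noiseless mechanism is the work of Taveira Blomenhofer \cite{Tav23}. There, a common real zero of a few general forms makes the Gram matrix of their sum of squares unique, and semidefinite programming recovers their span. Conditioning is explicitly left aside in that paper, and it is the subject of this one.

The idea of estimating the Laplacian of a degenerate K\"ahler metric through an auxiliary Monge--Amp\`ere equation is taken from Guo, Phong, Song and Sturm \cite{GPSS} and from Guedj and T\^o \cite{GT24}; see also Vu \cite{Vu24}. The particular equation we use is Berman's approximation of an envelope \cite{Ber19}, and the iteration over sublevel sets follows Ko{\l}odziej \cite{Kol98}. We apply these ideas to a metric concentrated on the complexified vortex lines, with estimates at the scale $R/n$. Ancona and Gayet \cite{AG25} bound the spectral gap of random complex curves from a different ensemble by a negative power of the degree. Bounds of that size would not suffice here, because the corresponding quantity enters our estimate in the exponent. The probabilistic part of the paper uses Yomdin's approach to near-critical values \cite{Yom83} and the barrier method of Nazarov and Sodin \cite{NS09}.

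\section{Methodology}

\subsection{Lifting}

For a Hermitian $N\times N$ matrix $X$, put
\[
\cA(X)(\theta)=\sum_{t,t'}X[t,t']\,e^{-i\langle t-t',\theta\rangle},
\]
so that $\cA(xx^*)=|\hat x|^2$. Norms of $\cA(X)$ are taken over the sampling grid. The twin ambiguity persists after lifting, and we remove it by passing to the symmetrized matrix
\[
S(X)[t,t']=\tfrac12\bigl(X[t,t']+\overline{X[-t,-t']}\bigr).
\]
Then $\cA(S(X))=\cA(X)$ and $S(xx^*)=\frac12(xx^*+\check x\check x^*)$.

Let $V$ be the space of transforms of arrays. We identify an array with its transform and write $\|q\|$ for the Euclidean norm of the coefficients of $q\in V$. Fix an orthonormal basis of $V$ consisting of polynomials that are real on $\T$. In this basis, passing to the twin is complex conjugation, and $S(X)$ is the real part of $X$. Writing
\[
\hat x=u+iv,\qquad u,v\in V\ \text{real on }\T,
\]
we have $S(xx^*)=uu^T+vv^T$.

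\subsection{Recovery via convex programming}

We use the least-squares form of PhaseLift from \cite{CESV},
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{minimize}&\quad \frac12\|b-\cA(X)\|_2^2+\lambda\trace(X)\\
\text{subject to}&\quad X\succeq0,
\end{array}
\end{equation}
with $\lambda\ge0$. The trace is the average of $\cA(X)$ over the grid, so a minimizer $X^\sharp$ exists even for $\lambda=0$. Let $s_1\ge s_2$ be the two largest eigenvalues of $S(X^\sharp)$, with orthonormal eigenvectors $f_1,f_2$ that are real in the basis above. The estimate of the object is
\[
x^\sharp=\sqrt{s_1}\,f_1+i\sqrt{s_2}\,f_2 .
\]

\subsection{Two conditions on the object}

The first condition says that the equations $u=v=0$ define a smooth complex curve, with a polynomial margin. For a sign vector $\varsigma\in\{\pm1\}^3$, put $z_j=e^{i\varsigma_j\theta_j}$. For $q\in V$, the function $q^\varsigma(z)=(z_1z_2z_3)^nq(\theta)$ is a polynomial of degree at most $2n$ in each variable. Write $P=(u,v)$, and let $\sigma_2(dP^\varsigma)$ be the smaller singular value of the complex $2\times3$ Jacobian of $P^\varsigma$.

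\begin{definition}
A nonzero object $x$ is \emph{$p$-regular} if, for all $\varsigma$ and all $z\in\C^3$ with $\max_j|z_j|\le1$,
\[
|P^\varsigma(z)|+\sigma_2(dP^\varsigma(z))\ge n^{-p}\|x\|.
\]
\end{definition}

This is a mild requirement. By Lemma~\ref{lem:regular}, any object meets it with high probability after a Gaussian perturbation of inverse polynomial size.

The second condition concerns the set of vortex lines, $Z=\{\theta\in\T:\hat x(\theta)=0\}$.

\begin{definition}
An object is \emph{$(R,\kappa)$-dense} if $Z$ has length at least $\kappa R^3/n$ in every ball of radius $R/n$ in $\T$.
\end{definition}

A speckle has diameter of order $1/n$. The condition thus asks, on average over regions $R$ speckles wide, for a piece of vortex line of length of order $1/n$ per speckle.

\section{Theory}

We address two questions.
\begin{enumerate}
\item How far from the truth can a positive semidefinite matrix be if it nearly fits the data?
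\item Which feature of the object governs the answer?
\end{enumerate}
Let $K(x)\in[0,\infty]$ be the smallest constant such that
\begin{equation}\label{eq:K}
\|S(X)-S(xx^*)\|_F\le K(x)\,\|\cA(X)-\cA(xx^*)\|_\infty\qquad\text{for all }X\succeq0 .
\end{equation}
This constant does not depend on the objective function. A bound on it applies equally to reweighted programs, to other likelihoods, and to programs with additional constraints.

Below, a \emph{standard Gaussian array} $g$ either has i.i.d.\ real $\mathcal N(0,1)$ entries, or has real and imaginary parts that are two independent arrays of this kind.

\begin{theorem}\label{thm:random}
For every $A\ge1$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $x[t]=\mu+g[t]$, where $g$ is a standard Gaussian array and $\mu$ is real with $|\mu|\le n^A$. Then with probability at least $1-n^{-A}$,
\[
K(x)\le\exp(C\log^2n).
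\]
\end{theorem}

If $g$ is real and $\mu\ge\log n$, all the voxels are positive with high probability. The theorem is a consequence of the following deterministic statement.

\begin{theorem}\label{thm:det}
For all $p,\kappa>0$ there are $C$ and $n_0$ with the following property. If $n\ge n_0$, $\log n\le R\le n$, and $x$ is $p$-regular and $(R,\kappa)$-dense, then
\[
K(x)\le\exp(CR\log n).
\]
\end{theorem}

\begin{corollary}\label{cor:vector}
Under the hypotheses of Theorem~\ref{thm:det}, for every error $w$ in \eqref{eq:data} and every $\lambda\ge0$,
\[
\frac{d(x^\sharp,x)}{\|x\|}\le\exp(CR\log n)\Bigl(\frac{\|w\|_2}{\|x\|^2}+\frac{\sqrt\lambda}{\|x\|}\Bigr).
\]
For the objects of Theorem~\ref{thm:random}, this holds with $R=\log n$, with probability at least $1-n^{-A}$.
\end{corollary}

The exponent in Theorem~\ref{thm:det} is best possible up to the factor $\log n$.

\begin{theorem}\label{thm:lower}
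There are absolute constants $p,\kappa,c,C>0$ such that for all large $n$ and all $R$ with $C\log n\le R\le n$, some $p$-regular, $(R,\kappa)$-dense real object obeys $K(x)\ge e^{cR}$.
\end{theorem}

Taking $R=n$ shows that the relaxation can be exact without noise and still be exponentially unstable. The upper bounds rest on the following sampling inequality.

\begin{theorem}\label{thm:sampling}
Under the hypotheses of Theorem~\ref{thm:det}, every $q\in V$ obeys
\[
\dist\bigl(q,\spn(u,v)\bigr)\le\exp(CR\log n)\,\sup_Z|q| .
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:sampling}}\label{sec:sampling}

Normalize $\|x\|=1$. The positive constants $C,c$ may change from line to line and depend only on $p$ and $\kappa$, and $n$ is large. A quantity is \emph{moderate} if it is at most $n^C$. When the quantity is a derivative, $C$ may also depend on its order.

\subsubsection{The complex curve}

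Let $M=(\mathbb P^1)^3$, regarded as a compactification of $\C^3/2\pi\Z^3$, and write $y_j=\Im\theta_j$. The eight closed unit polydiscs in the coordinates $z$ cover $M$. We use the slightly larger charts $\max_j|z_j|<1+1/n$, on which $q^\varsigma$ and its derivatives are moderate whenever $\|q\|\le1$. The space $V$ is the space of holomorphic sections of $L=\mathcal O(2n,2n,2n)$, and the $q^\varsigma$ are the local expressions of $q$.

Let $\cC=\{P=0\}\subset M$, so that $Z=\cC\cap\T$. By $p$-regularity and the implicit function theorem, there is $r_0=n^{-C}\le1/n$ with the following properties.
\begin{itemize}
\item[(I1)] $\cC$ is a smooth curve. On the ball of radius $r_0$ about any of its points, $u^\varsigma$, $v^\varsigma$ and one of the $z_j$ are holomorphic coordinates. This change of coordinates and its inverse have moderate derivatives. Every point $z$ of a unit polydisc lies within $n^C|P^\varsigma(z)|$ of $\cC$.
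\item[(I2)] For $\theta^0\in Z$, choose $j$ so that the tangent to $Z$ has its largest component in direction $j$, and put $\zeta=\theta_j-\theta^0_j$. There is a holomorphic parametrization $\zeta\mapsto\theta(\zeta)\in\cC$, $|\zeta|\le r_0$, with $|\theta'|\le2$. It is real for real $\zeta$, and it covers all points of $\cC$ within $r_0$ of $\theta^0$. On that ball $(\zeta,u,v)$ are coordinates as in (I1).
\end{itemize}

Put $k=\lceil100/r_0\rceil$ and
\[
\varphi(y)=\log(2\cosh y)+\frac{2n-1}{k}\log(2\cosh ky),\qquad
|q|_L^2=|q(\theta)|^2\exp\Bigl(-\sum_j\varphi(y_j)\Bigr).
\]
Note that $0\le\varphi(y)-2n|y|\le\log4$. In a chart,
\[
|q|_L^2=|q^\varsigma|^2\prod_j(1+|z_j|^2)^{-1}(1+|z_j|^{2k})^{-(2n-1)/k}.
\]
The product lies between $c$ and $1$ and has moderate derivatives. Hence $|\cdot|_L$ is a smooth Hermitian metric on $L$. Its curvature form $\omega=\ddb\sum_j\varphi(y_j)$ dominates the product Fubini--Study form $\omega_0=\ddb\sum_j\log(1+|z_j|^2)$, and
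\begin{equation}\label{eq:thin}
\omega\ge c\,nk\; i\,d\theta_j\wedge d\bar\theta_j\qquad\text{where }|y_j|\le1/k .
\end{equation}
On $V$, the coefficient norm and the $L^1$, $L^2$ and $L^\infty$ norms of $|q|_L$ with respect to $\omega_0^3$ agree up to moderate factors. Indeed, $\|q\|/8\le\sup_M|q|_L\le\sqrt N\|q\|$, and $|q|_L/\|q\|$ has a moderate Lipschitz constant.

\subsubsection{Division by $u$ and $v$}

The next lemma is a quantitative form of the exactness of the Koszul complex. Its second part will be used in Section~\ref{sec:det}.

\begin{lemma}\label{lem:division}
(a) For $q\in V$, we have $\dist(q,\spn(u,v))\le n^C\sup_\cC|q|_L$.

(b) For $a_1,a_2\in V$ there is a scalar $\tau$ with $\|a_1-\tau v\|+\|a_2+\tau u\|\le n^C\sup_\T|a_1u+a_2v|$.
\end{lemma}

\begin{proof}
Off $\cC$ define, in any holomorphic frame,
\[
g_1=\frac{\bar u}{|u|^2+|v|^2},\qquad g_2=\frac{\bar v}{|u|^2+|v|^2},\qquad
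B=\frac{\bar v\,d\bar u-\bar u\,d\bar v}{(|u|^2+|v|^2)^2}.
\]
Here $g_1,g_2$ are sections of $L^{-1}$, and $B$ is a $(0,1)$-form with values in $L^{-2}$. Direct computation gives
\[
g_1u+g_2v=1,\qquad \db g_1=vB,\qquad\db g_2=-uB,\qquad\db B=0 .
\]
The norms of $g_j$ and $B$ are at most $|P|_L^{-1}$ and $n^C|P|_L^{-3}$. Since $\cC$ has real codimension four, (I1) shows that these functions have moderate integrals. It also shows that $\{|P|_L=t\}$ has area at most $n^Ct^3$ for small $t$.

(a) We may assume that $q$ is orthogonal to $u$ and $v$ in $L^2$ and has unit $L^2$ norm. Taking the inner product with $q$ is integration against a $(3,3)$-form $\xi$ with values in $L^{-1}$ and moderate derivatives. We have $\int q\xi=1$ and $\int u\xi=\int v\xi=0$. By solving two Poisson equations for the fixed metric $\omega_0$, we get $u\xi=\db\eta_1$ and $v\xi=\db\eta_2$, where the $(3,2)$-forms $\eta_j$ have moderate derivatives.

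The $L$-valued form $v\eta_1-u\eta_2$ is $\db$-closed. Since $\omega\ge\omega_0$, H\"ormander's estimate \cite[Ch.~VIII]{Dem} gives a solution of $\db\eta_3=v\eta_1-u\eta_2$ whose $L^2$ norm is at most a constant times that of the right side. The solution of least norm also obeys $\db^*\eta_3=0$. Interior elliptic estimates on balls of radius $n^{-C}$ then show that $\sup|\eta_3|$ is moderate. Off $\cC$,
\[
q\xi=\db\bigl[q(g_1\eta_1+g_2\eta_2+B\wedge\eta_3)\bigr],
\]
and $\db=d$ on scalar $(3,2)$-forms. Apply Stokes' theorem on $\{|P|_L>t\}$ and let $t\to0$. This gives $1\le n^C\sup_\cC|q|_L$.

(b) Let $e=a_1u+a_2v$, a section of $L^2$ whose norm on $M$ is at most $n^C\sup_\T|e|$. The scalar function $F=a_1g_2-a_2g_1$ obeys
\[
\db F=-eB,\qquad a_1-Fv=g_1e,\qquad a_2+Fu=g_2e .
\]
The first identity holds across $\cC$ in the sense of distributions, because the boundary terms on $\{|P|_L=t\}$ are $O(t^2)$. Let $\tau$ be the mean of $F$. The Green kernel of $(M,\omega_0)$ has an integrable gradient, so $\|F-\tau\|_{L^1}\le C\|\db F\|_{L^1}$. The three identities now bound the $L^1$ norms of $a_1-\tau v$ and $a_2+\tau u$ by $n^C\sup_\T|e|$.
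\end{proof}

The main step is to pass from $Z$ to $\cC$.

\begin{proposition}\label{prop:prop}
If $q\in V$, $\sup_M|q|_L\le1$ and $\sup_Z|q|\le\epsilon$ with $\epsilon>0$, then
\[
\sup_\cC|q|_L^2\le e^{CR\log n}\max\{\epsilon,e^{-n^2}\}.
\]
\end{proposition}

The proposition implies Theorem~\ref{thm:sampling}. Subtract from $q$ its projection onto $\spn(u,v)$, which does not change it on $\cC$. If the result is nonzero, scale it so that $\sup_M|q|_L=1$. Lemma~\ref{lem:division}(a) gives $\sup_\cC|q|_L\ge n^{-C}$. As $R\log n=o(n^2)$, the proposition forces $\sup_Z|q|\ge e^{-CR\log n}$, while $\|q\|\le8$.

We prove the proposition in four steps.

\subsubsection{Reduction to a smooth function on the curve}

Let $\cN_j$ be the set of complex $\theta$ within distance $j/k$ of $Z$. On the disc in (I2), $|q|\le C$, and $|q|\le\epsilon$ on the real diameter. In either half-disc, the diameter has harmonic measure at least $1/2$ from points with $|\zeta|\le r_0/4$. The two-constants theorem therefore gives
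\[
|q|_L^2\le C_0\epsilon\qquad\text{on }\cC\cap\cN_8 .
\]
We may assume $C_0\epsilon<1$. Put $T=\min\{n^2,\log(1/(C_0\epsilon))\}$. Choose a smooth $\chi:M\to[0,T]$ with moderate derivatives, equal to $0$ on $\cN_5$ and to $T$ outside $\cN_8$. Then
\[
\psi:=\log|q|_L^2+T\le\chi\qquad\text{on }\cC.
\]
Define $\Delta_\cC$ by $\ddb f=(\Delta_\cC f)\,\omega$ on $\cC$. Away from the zeros of $q$ we have $\Delta_\cC\psi=-1$.

The constants $0$ and $T$ are a subsolution and a supersolution of
\begin{equation}\label{eq:U}
1+\Delta_\cC U=e^{U-\chi},
\end{equation}
so this equation has a smooth solution on $\cC$ with $0\le U\le T$. At a maximum of $U-\chi$ we have $e^{U-\chi}\le1+\Delta_\cC\chi\le n^C$. Therefore
\begin{equation}\label{eq:Ubounds}
U\le\chi+C_1\log n,\qquad -1\le\Delta_\cC U\le n^C .
\end{equation}
By (I1) and interior elliptic estimates, applied repeatedly to \eqref{eq:U}, the $C^3$ norm of $U$ is moderate. Using (I1) and a partition of unity, extend $U$ to a smooth function on $M$ with $C^3$ norm at most $n^{C_2}$.

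If $q$ does not vanish identically on $\cC$, then $\psi/2-U$ has a maximum at a point where $q\ne0$. There $\Delta_\cC U\ge-1/2$, so \eqref{eq:U} gives $U\ge\chi-\log2\ge\psi/2-\log2$. It follows that $\psi\le2U+2\log2$ on all of $\cC$. The proposition is thus reduced to
\begin{equation}\label{eq:goal}
\max_\cC U\le CR\log n .
\end{equation}

\subsubsection{A metric concentrated on the curve}

Let $\delta=n^{-J}$, where the constant $J$ will be taken large. In this step, the exponent in an error term $O(n^C\delta)$ does not depend on $J$. Let $\nabla$ be the Chern connection of $L$, and define
\[
\rho=\delta^{-2}|P|_L^2,\qquad
\gamma=\delta^{-2}\,i\langle\nabla P,\nabla P\rangle_L,\qquad
\omega_\delta=\omega+\ddb\log(1+\rho).
\]
Here $\gamma$ is the nonnegative $(1,1)$-form associated with the Hermitian form $e\mapsto\delta^{-2}|\nabla_eP|_L^2$. We have $\ddb\rho=\gamma-\rho\omega$ and $\partial\rho=\delta^{-2}\langle\nabla P,P\rangle_L$. In particular $i\partial\rho\wedge\db\rho\le\rho\gamma$, and so
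\begin{equation}\label{eq:omegadelta}
\omega_\delta=\frac{\omega+\gamma}{1+\rho}-\frac{i\partial\rho\wedge\db\rho}{(1+\rho)^2}
\ \ge\ \frac{\omega}{1+\rho}+\frac{\gamma}{(1+\rho)^2}.
\end{equation}
Thus $\omega_\delta$ is a K\"ahler form. Write $\nu=\omega_\delta^3$ for its volume measure, whose total mass is $\int\omega^3=Cn^3$. Write $\Delta_\delta f$ for the trace of $\ddb f$ with respect to $\omega_\delta$.

The purpose of this metric is that the inequality $\Delta_\cC U\ge-1$ on the curve becomes a similar inequality on all of $M$. Fix a smooth convex function $\Gamma$ that vanishes on $(-\infty,0]$ and obeys $0\le\Gamma'\le1$ and $\Gamma(t)\ge t-1$. Put
\[
G=\sqrt{1+\rho},\qquad W=\Gamma(U-G-C_1\log n),\qquad \cN=\cN_4 .
\]

\begin{lemma}\label{lem:cone}
If $J$ is large enough, the following hold.

(a) $W=0$ on $\cN$, and $\Delta_\delta W\ge-7$ on $M$.

(b) $\nu(\cN\cap B)\ge cR^3$ for every complex ball $B$ of radius $3R/n$ centered on $\T$.
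\end{lemma}

\begin{proof}
(a) Consider a point in the support of $W$. There $G\le n^{C_2}$, so by (I1) the point is within $O(n^C\delta)$ of some $z^0\in\cC$. If the point were in $\cN$, then $z^0\in\cN_5$, and \eqref{eq:Ubounds} would give $U-G-C_1\log n\le-1+O(n^C\delta)<0$. Hence $W=0$ on $\cN$.

At the point under consideration, $\nabla P$ has rank two and a moderate right inverse. Let $e_0$ be an $\omega$-unit vector spanning its kernel. This vector is within $O(n^C\delta)$ of a unit tangent to $\cC$ at $z^0$. Choose $e_1,e_2$ of length $O(n^C\delta)$ so that the vectors $\delta^{-1}\nabla_{e_j}P$ are orthonormal and $P$ is a multiple of $\nabla_{e_1}P$. In the basis $e_0,e_1,e_2$, the forms $\gamma$ and $i\partial\rho\wedge\db\rho$ have matrices $\operatorname{diag}(0,1,1)$ and $\operatorname{diag}(0,\rho,0)$. Up to errors $O(n^C\delta)$, the other forms have matrices
\begin{align*}
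\omega&:\ \operatorname{diag}(1,0,0), & \ddb U&:\ \operatorname{diag}(\Delta_\cC U(z^0),0,0),\\
\ddb\rho&:\ \operatorname{diag}(-\rho,1,1), & \omega_\delta&:\ \operatorname{diag}(G^{-2},G^{-4},G^{-2}).
\end{align*}
Since $G\le n^{C_2}$, inverting the last matrix preserves the form of the errors. Up to such errors, then, $\Delta_\delta U\ge-G^2$ and
\begin{equation}\label{eq:cancel}
\Delta_\delta\rho=-\rho G^2+G^4+G^2=2G^2,\qquad
\Delta_\delta G=\frac{2G^2}{2G}-\frac{\rho G^4}{4G^3}=\frac{5G-G^3}{4}.
\end{equation}
Consequently
\[
\Delta_\delta(U-G)\ge\tfrac14G^3-G^2-\tfrac54G-O(n^C\delta).
\]
The cubic exceeds $-6.1$ for $G\ge0$, so the right side is at least $-7$ when $J$ is large. Composition with $\Gamma$ preserves this bound.

(b) Consider the part of $Z$ in the real ball of radius $R/n$ concentric with $B$, and take a maximal $r_0$-separated subset of it. By (I2), the length of $Z$ within $r_0$ of one of its points is at most $4r_0$. By density, the subset has at least $\kappa R^3/(4nr_0)$ points. At each of them use the coordinates of (I2) to define the region
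\[
|\Re\zeta|\le r_0/10,\qquad|\Im\zeta|\le1/k,\qquad|u|^2+|v|^2\le\delta^2 .
\]
For large $J$ these regions are disjoint and lie in $\cN\cap B$. On each of them $\rho\le1$, and
\[
d\zeta\wedge\nabla u\wedge\nabla v=(1+O(n^C\delta))\,d\zeta\wedge du\wedge dv.
\]
By \eqref{eq:omegadelta} and \eqref{eq:thin}, $\nu\ge c\,\omega\wedge\gamma^2$ has density at least $cnk\delta^{-4}$ with respect to Lebesgue measure in $(\zeta,u,v)$. Each region therefore has $\nu$-mass at least $cnr_0$.
\end{proof}

From now on $J$ is fixed. Then $0\le\log(1+\rho)\le C\log n\le CR$, we have $\omega_\delta\ge n^{-C}\omega_0$, and $W$ has a moderate Lipschitz constant.

\subsubsection{A Poincar\'e inequality}

Put $r=R/n\le1$. Fix a smooth even probability density supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Let $\varphi_1$ and $\varphi_2$ be the convolutions of $2n|y|$ with this density at the scales $r$ and $20r$. Define
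\[
\alpha_l=\ddb\sum_j\varphi_l(y_j)\quad(l=1,2),\qquad
\Omega=\omega_\delta+\alpha_1+\alpha_2,\qquad
\beta=\frac{R}{r^2}\sum_j i\,d\theta_j\wedge d\bar\theta_j .
\]
The forms $\alpha_l$ are smooth and nonnegative on $M$. Each of $\omega_\delta,\alpha_1,\alpha_2$ equals $\omega+\ddb\phi$ for a smooth function $\phi$ on $M$ with $|\phi|\le CR$. The measure $\alpha_1^3$ is supported in the slab $\max_j|y_j|\le r$, and $\Omega\ge c\beta$ where $\max_j|y_j|\le10r$. For a real Lipschitz function $f$, set
\[
\cE_D(f)=\int_D i\partial f\wedge\db f\wedge\Omega^2 .
\]

\begin{lemma}\label{lem:poincare}
Every real Lipschitz function $f$ on $M$ obeys
\[
\int_Mf^2\,d\nu\le C\int_\cN f^2\,d\nu+CR\,\cE_M(f).
\]
\end{lemma}

\begin{proof}
Let $\alpha$ and $\alpha'=\alpha+\ddb\phi$ be nonnegative $(1,1)$-forms, with $0\le\phi\le a$. Let $\Theta$ be a product of two closed nonnegative $(1,1)$-forms, and let $f$ have compact support. We claim that
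\begin{equation}\label{eq:swap}
\int f^2\,\alpha'\wedge\Theta\le e\int f^2\,\alpha\wedge\Theta+ea\int i\partial f\wedge\db f\wedge\Theta .
\end{equation}
Indeed, with $H=e^{\phi/a}\in[1,e]$, integration by parts and the Cauchy--Schwarz inequality give
\begin{align*}
\int f^2H\,\ddb\phi\wedge\Theta
&=-2\int fH\,i\partial f\wedge\db\phi\wedge\Theta-\frac1a\int f^2H\,i\partial\phi\wedge\db\phi\wedge\Theta\\
&\le a\int H\,i\partial f\wedge\db f\wedge\Theta .
\end{align*}
Adding $\int f^2H\,\alpha\wedge\Theta$ proves \eqref{eq:swap}. Now replace the three factors $\omega_\delta$ of $\nu$ by $\alpha_1$, one at a time. This yields
\begin{equation}\label{eq:toslab}
\int_Mf^2\,d\nu\le C\int_Mf^2\,\alpha_1^3+CR\,\cE_M(f).
\end{equation}

Let $B$ be a complex ball of radius $3r$ with real center, and let $2B$ be its double; we view both in the cover $\C^3$. On $2B$, the form $\Omega$ has a potential bounded by $CR$. Apply \eqref{eq:swap} with $\alpha=0$, $\alpha'=\Omega$ and $\Theta=\Omega^l\wedge\beta^{2-l}$ to the product of $f$ with a cutoff of gradient $O(1/r)$. For concentric balls $B'\subset B''\subset2B$ whose radii differ by $r$, we get
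\[
\int_{B'}f^2\,\Omega^{l+1}\wedge\beta^{2-l}\le CR\,\cE_{2B}(f)+C\int_{B''}f^2\,\Omega^l\wedge\beta^{3-l},\qquad l=0,1,2 .
\]
These three inequalities combine to
\[
\int_Bf^2\,\Omega^3\le CR\,\cE_{2B}(f)+C\int_{2B}f^2\,\beta^3.
\]
Let $f_B$ be the Euclidean mean of $f$ on $2B$. Apply the last inequality to the constant $1$ and to $f-f_B$, and use the Euclidean Poincar\'e inequality. This gives
\[
\int_B\Omega^3\le CR^3,\qquad\int_B(f-f_B)^2\,\Omega^3\le CR\,\cE_{2B}(f).
\]
By Lemma~\ref{lem:cone}(b) and $\nu\le\Omega^3$,
\[
cR^3f_B^2\le\int_{\cN\cap B}f_B^2\,d\nu\le2\int_{\cN\cap B}f^2\,d\nu+CR\,\cE_{2B}(f).
\]
Hence $\int_Bf^2\,\Omega^3\le C\int_{\cN\cap B}f^2\,d\nu+CR\,\cE_{2B}(f)$. Let the center of $B$ run over a maximal $r$-separated subset of $\T$. The balls $B$ cover the support of $\alpha_1^3$, and their doubles have bounded overlap in $M$, counted with multiplicity. Summing and using \eqref{eq:toslab} proves the lemma.
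\end{proof}

\subsubsection{The auxiliary Monge--Amp\`ere equation}

Lemma~\ref{lem:poincare} cannot be used on $W$ directly. Its energy involves $\Omega^2$, whereas Lemma~\ref{lem:cone} controls only $\ddb W\wedge\omega_\delta^2$. We therefore replace $W$ by a function whose full complex Hessian is bounded below.

The theorem of Aubin and Yau \cite{Aub78,Yau78} states the following. For any smooth real $F$ on a compact K\"ahler threefold $(M,\omega')$, there is a smooth $h$ with $\omega'+\ddb h>0$ and $(\omega'+\ddb h)^3=e^{h+F}\omega'^3$. Let $\eta\in(0,1)$ be a small constant, to be chosen below, and solve
\begin{equation}\label{eq:MA}
\omega_h^3=e^{h+\eta W}\nu,\qquad\omega_h:=\omega_\delta+\ddb h>0 .
\end{equation}
At a maximum of $h+\eta W$, Lemma~\ref{lem:cone}(a) gives $\Delta_\delta h\le7\eta$. By the inequality of arithmetic and geometric means, $\omega_h^3/\nu\le(1+7\eta/3)^3\le e^{7\eta}$ at that point. Hence, everywhere on $M$,
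\begin{equation}\label{eq:hbound}
h\le\eta(7-W),\qquad\omega_h^3\le e^{7\eta}\nu .
\end{equation}

We shall show that $m(s)=\nu(E_s)$, where $E_s=\{h<-s\}$, decays geometrically. We use the comparison principle in the following form. If $F$ is smooth and $\Theta$ is a product of two closed nonnegative $(1,1)$-forms, then
\begin{equation}\label{eq:comparison}
\int_{\{F<0\}}\ddb F\wedge\Theta\ge0 .
\end{equation}
For a regular level this is Stokes' theorem. The general case follows by approximating the level from below.

Let $s\ge1$. By \eqref{eq:comparison}, $m(s)\le\int_{E_s}\omega_h^3$. On $E_s\cap\cN$ we have $W=0$, so $\omega_h^3\le e^{-1}\nu$ there. Together with \eqref{eq:hbound} this gives $m(s)\le e^{7\eta}m(s)-(1-e^{-1})\,\nu(E_s\cap\cN)$, and hence
\begin{equation}\label{eq:fewN}
\nu(E_s\cap\cN)\le C\eta\,m(s).
\end{equation}

Next write $\Omega/3=\omega_\delta+\ddb\phi$, where $|\phi|\le a=CR$. The set $D=\{h<\phi-s+a\}$ lies between $E_s$ and $E_{s-2a}$. By \eqref{eq:comparison}, replacing a factor $\Omega/3$ by $\omega_h$ can only increase an integral over $D$. Doing so twice,
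\begin{equation}\label{eq:mixed}
\int_{E_s}\omega_h\wedge\Omega^2\le9\int_D\omega_h^3\le C\,m(s-2a).
\end{equation}

For $\tau>0$ let $f=\min\{1,(-h-s)_+/\tau\}$. This function equals $1$ on $E_{s+\tau}$ and vanishes outside $E_s$. Integration by parts gives
\[
\cE_M(f)=-\frac1\tau\int i\partial f\wedge\db h\wedge\Omega^2
=\frac1\tau\int f\,\ddb h\wedge\Omega^2\le\frac1\tau\int_{E_s}\omega_h\wedge\Omega^2 .
\]
Lemma~\ref{lem:poincare}, \eqref{eq:fewN} and \eqref{eq:mixed} now yield
\[
m(s+\tau)\le C\Bigl(\eta+\frac R\tau\Bigr)m(s-2a),
\]
with $C$ independent of $\eta$ and $\tau$. Fix $\eta$ small and let $\tau$ be a large multiple of $R$, so that the factor on the right is at most $1/2$. Iterating, we obtain
\[
m(s)\le Cn^3e^{-cs/R}\qquad(s\ge0).
\]

Let $W^*=\max W$. The set $\{W>W^*-1\}$ contains a ball of radius $n^{-C}$, so its $\nu$-mass is at least $n^{-C}$. By \eqref{eq:hbound} it is contained in $E_{\eta(W^*-8)}$. Hence $W^*\le CR\log n$. On $\cC$ we have $G=1$, and thus $U\le W+2+C_1\log n$. This proves \eqref{eq:goal}, and with it Proposition~\ref{prop:prop} and Theorem~\ref{thm:sampling}. \qed

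\subsection{Proof of Theorem \ref{thm:det} and Corollary \ref{cor:vector}}\label{sec:det}

Again take $\|x\|=1$. Let $X\succeq0$, $S=S(X)$ and $S_0=uu^T+vv^T$. Put $\epsilon=\sup_\T|\cA(S-S_0)|$. The function $\cA(S-S_0)$ has degree at most $2n$ in each variable, so discrete Fourier inversion gives $\epsilon\le n^C\|\cA(X)-\cA(xx^*)\|_\infty$.

Write $S=\sum_{j=1}^Nq_jq_j^T$ with real $q_j$. Then $\cA(S)=\sum_jq_j^2$, while $\cA(S_0)$ vanishes on $Z$. Hence $|q_j|\le\sqrt\epsilon$ on $Z$. Let $\Pi$ be the orthogonal projection onto the complement of $\spn(u,v)$, and put $E=\Pi S\Pi\succeq0$. Theorem~\ref{thm:sampling} gives
\[
\|E\|_F\le\trace(E)=\sum_j\|\Pi q_j\|^2\le e^{CR\log n}\epsilon .
\]
Since $\Pi(S-S_0-E)\Pi=0$, there are real $a_1,a_2$ with
\begin{equation}\label{eq:tangent}
S-S_0-E=\tfrac12\bigl(a_1u^T+ua_1^T+a_2v^T+va_2^T\bigr).
\end{equation}
Applying $\cA$ shows that $\sup_\T|a_1u+a_2v|\le\epsilon+N\trace(E)$. Lemma~\ref{lem:division}(b) provides $\tau$ such that $a_1-\tau v$ and $a_2+\tau u$ have norm at most $e^{CR\log n}\epsilon$. By taking real parts we may assume that $\tau$ is real. Substituting these two vectors for $a_1$ and $a_2$ leaves \eqref{eq:tangent} unchanged. Therefore $\|S-S_0\|_F\le e^{CR\log n}\epsilon$, which proves the theorem.

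For the corollary, compare the objective in \eqref{eq:sdp} at $X^\sharp$ and at $xx^*$. This gives
\[
\|\cA(X^\sharp)-\cA(xx^*)\|_2\le2\|w\|_2+\sqrt{2\lambda}.
\]
Let $F=[\sqrt{s_1}f_1,\sqrt{s_2}f_2]$ and $F_0=[u,v]$. As $FF^T$ is a best rank-two approximation of $S(X^\sharp)$, we have $\|FF^T-S_0\|_F\le2\|S(X^\sharp)-S_0\|_F$. By \cite[Lemma 5.4]{TBSSR},
\[
\min_{O\in O(2)}\|F-F_0O\|_F\le2\,\|FF^T-F_0F_0^T\|_F/\sigma_2(F_0).
\]
For a real unit vector $(c_1,c_2)$, the differential of $c_1u^\varsigma+c_2v^\varsigma$ has norm at least $n^{-p}$ at any point of $Z$. Hence $\sigma_2(F_0)\ge n^{-C}$. Finally, the action of $O(2)$ on $F_0$ amounts to changing the global phase of $x$ and passing to the twin. This proves the first claim. The second follows because the next section verifies the hypotheses with $R=\log n$. \qed

\subsection{Proof of Theorem \ref{thm:random}}

We check the two conditions separately.

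\begin{lemma}\label{lem:regular}
For every $A\ge1$ there is $p$ such that the following holds for large $n$. If $\|x_0\|\le n^A$ and $g$ is a standard Gaussian array, then $x=x_0+g$ is $p$-regular with probability at least $1-n^{-A}$.
\end{lemma}

\begin{proof}
Constants may now depend on $A$. We allow $x_0$ to be complex. By conditioning on $\Im g$ and enlarging $A$, we may then assume that $g$ is real. The random part of $u$ is a combination of the functions $\cos\langle t,\theta\rangle$, and that of $v$ is a combination of the functions $\sin\langle t,\theta\rangle$. After identifying $t$ with $-t$, all the coefficients are independent normal variables of variance at least one. The event $\|x\|\le n^{A+2}$ fails with probability smaller than every power of $n$.

Fix $\varsigma$, drop it from the notation, and work on the polydisc $D=\{\max_j|z_j|\le1+1/n\}$. At every $z\in D$, one of the cosines has a local expression of modulus at least $c$. One of the sines has a local expression of modulus at least $c\dist(z,\{\pm1\}^3)$. To see this when $n\|y\|_1\ge1$, take $t_j=n\operatorname{sign}(y_j)$; both functions then have modulus at least $\sinh(n\|y\|_1)$. When $n\|y\|_1<1$, use the constant $1$ and the functions $\sin\theta_j$.

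We need one fact from real algebraic geometry. A subset of $D\subset\R^6$ defined by a bounded number of non-strict polynomial inequalities of degree $O(n)$ has at most $n^C$ components. Any two points of a component are joined within it by a path of length at most $n^C$. For bounded algebraic sets these are the bounds of Milnor \cite{Mil64} and of D'Acunto and Kurdyka \cite{DK06}. To reduce to that case, scale each defining polynomial to be at most one in modulus on $D$, and set it equal to the square of a new variable.

\emph{The surface $u=0$.} Fix a cosine $e$ and write $u=u'+\tau e$, where $\tau$ is normal and independent of $u'$. Put $F=u'/e$, so that $u/e=F+\tau$. Suppose that $|u|+|du|\le\eta_1$ at a point where $|e|\ge c$. Then $|F+\tau|\le n^C\eta_1$ there, and the point belongs to
\[
\{z\in D:\ |e|\ge c,\ |dF|\le n^C\eta_1\}.
\]
This set does not depend on $\tau$. By the fact above, $F$ maps it into $n^C$ discs of radius $n^C\eta_1$. Such a point therefore exists with probability at most $n^C\eta_1$. Take a union over $e$, and let $\eta_1$ be a suitable negative power of $n$. Outside an event of probability $n^{-A-1}$, we obtain $|u|+|du|\ge\eta_1$ on $D$, and also $|u|\ge\eta_1$ on $\{\pm1\}^3$.

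\emph{The curve $u=v=0$.} Condition on such a $u$ with $\|u\|\le n^{A+2}$. Its zeros are at distance at least $n^{-C}$ from $\{\pm1\}^3$, so at each of them some sine $e$ has $|e|\ge n^{-C}$. Write $v=v'+\tau e$ and $F=v'/e$. Repeat the argument with the set
\[
\{z\in D:\ u=0,\ |e|\ge n^{-C},\ |du\wedge dF|\le n^C\eta_2\}.
\]
Along a unit-speed path in this set, the derivative of $F$ is at most $|du\wedge dF|/|du|\le n^C\eta_2/\eta_1$. Let $\eta_2$ be a sufficiently small power of $n$. Outside another event of probability $n^{-A-1}$, we obtain $|v|+|du\wedge dv|\ge\eta_2$ on $D\cap\{u=0\}$.

Suppose finally that $|P|+\sigma_2(dP)<\eta_3$ somewhere in the unit polydisc, where $\eta_3$ is a much smaller power of $n$. Then $|du|\ge\eta_1/2$ at that point, so $u$ has a zero in $D$ within distance $n^C\eta_3$. At this zero $|v|+|du\wedge dv|\le n^C\eta_3<\eta_2$, a contradiction. A union bound over the eight charts completes the proof.
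\end{proof}

For density, put $\ell=2\pi/(2n+1)$. Consider the $N$ disjoint cubes $Q\subset\T$ of side $\ell/2$ with centers
\[
\theta^Q=\ell\,(j_1,\ j_2+\tfrac12,\ j_3+\tfrac12),\qquad j\in(\Z/(2n+1)\Z)^3.
\]
Given a sign $\sigma_Q$, define the \emph{margin} $m_Q(x)$ to be $N^{-1/2}$ times the smallest of the following values:
\[
\pm\sigma_Q\Re\hat x\ \text{ on the faces }\theta_1=\theta^Q_1\pm\ell/4,\qquad
\pm\Im\hat x\ \text{ on the faces }\theta_2=\theta^Q_2\pm\ell/4 .
\]
The margin is superadditive in $x$. If it is positive, the Poincar\'e--Miranda theorem gives a zero of $\hat x$ in every slice $\theta_3=\text{const}$ of $Q$. In that case $Z\cap Q$ has length at least $\ell/2$. Call $Q$ \emph{favorable} for $x_0$ if $m_Q(x_0)\ge-1$ for some choice of $\sigma_Q$, and fix that choice.

\begin{lemma}\label{lem:dense}
Let $\log n\le R\le n$, and suppose that every ball of radius $R/(2n)$ contains at least $c_1R^3$ cubes that are favorable for $x_0$. Then for large $n$, the object $x_0+g$ is $(R,\kappa)$-dense with probability at least $1-Cn^3e^{-cR^3}$. The constants $\kappa,c,C>0$ depend only on $c_1$.
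\end{lemma}

\begin{proof}
The Sobolev inequality on each cube, together with Bernstein's inequality, gives
\begin{equation}\label{eq:PP}
\sum_Q\sup_Q|q|^2\le CN\|q\|^2\quad(q\in V),\qquad \mathbb E\sup_Q|\hat g|^2\le CN .
\end{equation}
In particular, $m_Q(g)\ge-C$ with probability at least $1/2$.

Let $D_n(s)=\sum_{|j|\le n}e^{ijs}$ be the Dirichlet kernel. With $\theta'=\theta-\theta^Q$, put
\[
F_1(\theta)=N^{-1/2}\bigl[D_n(\theta_1'-\ell)-D_n(\theta'_1+\ell)\bigr]D_n(\theta'_2)D_n(\theta'_3).
\]
Define $F_2$ by exchanging the roles of $\theta'_1$ and $\theta_2'$, and set $F=\sigma_QF_1+iF_2$. Then $\|F\|\le4$. Moreover $m_Q(F)\ge c$, because $D_n\ge cn$ on $[-3\ell/4,3\ell/4]$ and $D_n(5\ell/4)<0$.

The function $F(\theta)+\overline{F(-\theta)}$ is the transform of a real array of norm at most $8$. On $Q$, its second term is at most $C\sqrt N/(n\dist(2\theta^Q,0))$. After discarding a bounded number of cubes, this array therefore has margin at least $c/2$. Translating an event of Gaussian measure $1/2$ by a vector of bounded norm leaves its measure bounded below. Translating by a large fixed multiple of this array, we get $\mathbb P(m_Q(g)\ge2)\ge c$. Hence $\mathbb P(m_Q(x_0+g)\ge1)\ge c$ for each remaining favorable cube.

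Fix a ball of radius $R/(2n)$. Let $Y$ be the sum of $\min\{1,m_Q(x_0+g)_+\}$ over the remaining favorable cubes in it. Then $\mathbb EY\ge cR^3$. By \eqref{eq:PP} and the Cauchy--Schwarz inequality, $Y$ is a $CR^{3/2}$-Lipschitz function of $g$. Gaussian concentration gives $Y\ge cR^3/2$ outside an event of probability $e^{-cR^3}$. At least $Y$ cubes have positive margin, so $Z$ then has length at least $\kappa R^3/n$ in the ball. Take a union bound over balls centered on a $(1/n)$-net. Every ball of radius $R/n$ contains one of them.
\end{proof}

Now let $x_0[t]=\mu$, so that $\hat x_0=\mu D_n(\theta_1)D_n(\theta_2)D_n(\theta_3)$ is real. The kernel $D_n$ changes sign exactly at the multiples of $\ell$ that are not multiples of $2\pi$. Every cube with $j_1\ne0$ therefore has margin zero for a suitable sign, and is favorable. Lemma~\ref{lem:dense} applies with $R=\log n$, and its failure probability is smaller than every power of $n$. Lemma~\ref{lem:regular} applies with $A+2$ in place of $A$. Theorem~\ref{thm:det} now gives the result. \qed

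\subsection{Proof of Theorem \ref{thm:lower}}

We add to a Gaussian object a bright spot in frequency that removes the vortices from one ball. Let $T_m$ be the Chebyshev polynomials, and put
\[
s(\theta)=\tfrac13\sum_j\cos\theta_j,\qquad \tau=\Bigl(\frac{R}{24n}\Bigr)^2,\qquad
m=\lfloor n/10\rfloor,\qquad m'=\lceil5\tau^{-1/2}\log n\rceil .
\]
Since $R\ge C\log n$, we have $m'\le m$. Define two polynomials in $s\in[-1,1]$ by
\[
F=T_{m'}\Bigl(\frac{s+\tau}{1-\tau}\Bigr),\qquad
H=T_m\Bigl(\frac{2s+\tau}{2-\tau}\Bigr)\Big/\,T_m\Bigl(\frac{2+\tau}{2-\tau}\Bigr).
\]
For $0\le a\le1$ we have $\frac12e^{m\sqrt a}\le T_m(1+a)\le e^{m\sqrt{2a}}$. It follows that
\begin{align*}
&|F|\le n^{13}, && |F|\le1\ \text{ for }s\le1-2\tau, && F\ge-1, && F\ge n^5/2\ \text{ for }s\ge1-\tau,\\
&|H|\le1, && |H|\le e^{-c_0R}\ \text{ for }s\le1-\tau, && H(1)=1,
\end{align*}
where $c_0>0$ is an absolute constant. We regard $F$ and $H$ as elements of $V$ through $s=s(\theta)$.

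Let $\hat x=F+\hat g$, with $g$ a real standard Gaussian array. The set $\{s>1-2\tau\}$ lies in the ball of radius $R/(4n)$ about the origin, and every cube outside that ball is favorable for $F$. By Lemmas~\ref{lem:regular} and~\ref{lem:dense}, we can fix $g$ so that $x$ is $p$-regular and $(R,\kappa)$-dense for absolute constants $p$ and $\kappa$, and so that $\|g\|_1\le n^4-3$.

With $\epsilon=(2n^4+3)e^{-2c_0R}$, we have the identity
\begin{equation}\label{eq:sos}
|\hat x|^2+\epsilon=|\hat x-H^2|^2+2H^2(n^4+\Re\hat g)+\bigl[H^2(2F-2n^4-H^2)+\epsilon\bigr].
\end{equation}
We claim that each term on the right is a sum of squared moduli of elements of $V$. This is clear for the first.

The third term is a polynomial in $s$ of degree at most $4m$. It is nonnegative on $[-1,1]$, as one sees by treating $s\ge1-\tau$ and $s\le1-\tau$ separately. By the Markov--Luk\'acs theorem it equals $Q_1(s)^2+(1-s^2)Q_2(s)^2$, with $Q_1,Q_2$ of degree at most $2m$. It remains to use $1\pm s=\frac16\sum_j|1\pm e^{i\theta_j}|^2$.

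The second term equals
\[
2(n^4-\|g\|_1)H^2+\sum_t|g[t]|\,\bigl|H\cdot\bigl(1+\operatorname{sign}(g[t])e^{-i\langle t,\theta\rangle}\bigr)\bigr|^2 .
\]
After multiplication by $e^{i\langle\lfloor t/2\rfloor,\theta\rangle}$, each polynomial in the sum has degree at most $m+n/2+1\le n$. The coefficient of $H^2$ is at least $6$, and we write
\[
6H^2=2|H|^2+2|e^{3im\theta_1}H|^2+2|e^{-3im\theta_1}H|^2 .
\]
These three polynomials lie in $V$ and have disjoint spectra. Each has squared norm at least $1/N$, since $H=1$ at $\theta=0$.

Let $X=\sum qq^*$, the sum running over all the squares $|q|^2$ obtained in this way. Then $X\succeq0$, and $\cA(X)-\cA(xx^*)=\epsilon$ by \eqref{eq:sos}. The third eigenvalue of $X$ is at least $2/N$. As $S(X)\succeq X/2$ and $S(xx^*)$ has rank two, $\|S(X)-S(xx^*)\|_F\ge1/N$. Hence $K(x)\ge1/(N\epsilon)\ge e^{c_0R}$, provided $R$ exceeds a large multiple of $\log n$. \qed

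\section{Discussion}

For Gaussian objects filling a cube, one unmasked pattern is enough for the convex program of \cite{CESV}, with quasi-polynomial amplification of noise. Among regular objects whose vortex lines are dense at scale $R/n$, the logarithm of the worst amplification is of order $R$, up to a factor $\log n$. The constants have not been optimized, and the theorems do not certify the noise levels of present experiments.

The first open problem is whether $K(x)$ is polynomial in $n$ for Gaussian objects. Our exponent is a product of two logarithms. One is the number of times the mass $m(s)$ must be halved. The other is the cost of each halving, which comes from the scale $R$ and from the width $\delta$ of the tube around the curve. The proof charges the worst neck of the curve at every step, although such necks should be rare for a random object.

The second problem concerns the support. We have used a known cube of odd side that the object fills. Regularity implies that the object does not vanish on any face of the cube, so a loose support is excluded, as the examples of \cite{BEGM} suggest it must be. Other tight supports lead to other toric compactifications, which we have not treated.

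Finally, the argument does not explain the two-dimensional experiments of \cite{CESV}. For an image the vortices are isolated points, and there is no curve along which smallness could travel. In the proof this difference appears in \eqref{eq:cancel}, where the term $-\rho G^2$ contributed by the direction of the curve cancels the leading term $G^4$. Whether PhaseLift is exact for a typical square image is not decided here.

\end{document}
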